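# Minimax Portfolio Selection with Convex and Non-Convex Transaction Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the regret of online portfolio selection depends on the shape of adversarial transaction costs. For $n$ assets and $T$ rounds, Brown and Zhang obtain regret $O(n\log T)$ against the best constant rebalanced portfolio under a monotonicity assumption on costs. We remove this assumption. For arbitrary Lipschitz costs we obtain expected regret $O((n+\sqrt{n\mathcal E})\log (nT))$, where $\mathcal E$ measures the total non-convexity of the costs and is zero when marginal costs are increasing. This is optimal up to one logarithmic factor, and every deterministic algorithm can be forced to pay $\Omega(\mathcal E)$. For convex costs, which may couple the assets and depend on the size of the fund, we find the exact minimax regret at every horizon. When each trade retains at least a $1/\Lambda$ fraction of wealth, this value is $\frac{n-1}{2}\log\frac Tn+(n-1)\log(5+\log\Lambda)\pm O(n)$ for large $T$.

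## 1 Introduction

The universal portfolio of Cover [1991] divides its capital among many constant rebalanced portfolios and lets the best of them dominate. With transaction costs, this method needs a further property: the combined trade of the accounts must cost no more than their separate trades would. Blum and Kalai [1997] use this property for fixed commissions. Brown and Zhang extend the method to adversarially changing costs, and their Theorem 1 gives regret $O(n\log T)$ for the algorithm UP-M when costs are Lipschitz, split across assets, and rise per unit with trade size. For general Lipschitz costs and bounded returns they obtain $O(n^{1.5}\sqrt T)$ with an optimization oracle.

These results leave two questions. Fee schedules with volume discounts are not convex, but may be close to convex, so one would like to know how regret grows with the departure from convexity. For convex costs, one would like the exact value of the game, as Ordentlich and Cover [1998] found without costs. We answer the first question up to a logarithmic factor and the second exactly.

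### 1.1 Our Contributions

**Removing monotonicity.** We assign each round a *pooling defect* $\varepsilon_t\ge0$ and obtain regret $\tilde O(n+\sqrt{n\mathcal E})$, where $\mathcal E=\sum_t\varepsilon_t$ (Theorem 1). The case $\mathcal E=0$ recovers the rate of Brown and Zhang. Their mixture argument extends to give $\tilde O(n)+\mathcal E$, and a low-switching experts algorithm on a grid gives $\tilde O(\sqrt{nT})$. Our bound improves polynomially on the better of these in the intermediate range. For fixed $n$ and $\mathcal E=\sqrt T$, both give $\tilde O(\sqrt T)$, while ours gives $\tilde O(T^{1/4})$.

**Matching lower bounds.** Randomized algorithms must pay $\Omega(\sqrt{n\mathcal E})$, and deterministic ones $\Omega(\mathcal E)$ (Theorem 2). The hard instances have per-asset fees whose *average* cost per unit is nondecreasing. Hence the monotonicity assumption of Brown and Zhang suffices only when read as a condition on *marginal* cost, which is how their proof uses it.

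**Exact minimax regret.** For convex costs we identify the minimax regret for all $n$, $T$ and $\Lambda$, together with a deterministic strategy attaining it (Theorem 3). No separability or Lipschitz condition is needed. The leading term is $\frac{n-1}2\log T$, half of what the grid analysis of UP-M can give, and the dependence on $\Lambda$ is doubly logarithmic (Theorem 4).

Our results concern regret, and neither algorithm is efficient. The first maintains a grid of exponential size, as UP-M does. The second requires optimizing over a game tree.

### 1.2 Related Work

**Portfolios without costs.** Ordentlich and Cover [1998] show that the minimax regret is the logarithm of a Shtarkov sum [Shtarkov, 1987]. Theorem 3 reduces to their theorem at $\Lambda=1$. Recent work attains the order $n\log T$ with per-round resources independent of $T$ [Jouanne et al., 2026].

**Portfolios with costs.** For a fixed commission $c$, Blum and Kalai [1997] prove the bound $(n-1)\log((1+c)T+1)$. Iyengar and Cover [2000] study horse race markets with proportional costs, and Xie et al. [2026] net the trades of finitely many expert accounts. The closest work is that of Brown and Zhang, whose model we adopt. We know of no earlier guarantee that adapts to the degree of non-convexity.

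**Borrowed techniques.** Perturbing the initial scores once is the idea behind Follow the Perturbed Leader [Kalai and Vempala, 2005], and Devroye et al. [2013] control switching by showing that near-ties are rare. We apply these ideas to the prior of a mixture. Our lower bound embeds independent two-expert games, as is standard for non-convex losses [Hazan, 2019]. The recursion in Section 5 is a contextual Shtarkov sum in the sense of Liu et al. [2024]. Describing costs by convex sets and their supporting prices is classical in hedging theory [Jouini and Kallal, 1995, Pennanen and Penner, 2010].

### 1.3 Notation

Throughout, $n\ge2$, logarithms are natural, and $\|\cdot\|$ is the $\ell_1$ norm. The simplex $\Delta(n)$ has vertices $e_i$ and center $u_n$. Vector inequalities and the product $\otimes$ are coordinatewise. The notation $\tilde O$ suppresses logarithmic factors.

## 2 Setting

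In round $t$ a cost function $c_t$ is quoted, we choose $x_t\in\Delta(n)$, and a nonzero return vector $r_t\in\mathbb R^n_+$ is revealed. Thus $c_t$ is available when the trade is placed, as it is for UP-M. With $x_0=u_n$, our wealth and that of a constant rebalanced portfolio $x$ are
$$W_T=\prod_{t=1}^T r_t^\top x_t\,(1-c_t(x_t,x_{t-1})),\qquad W_T(x)=\prod_{t=1}^T r_t^\top x\,(1-c_t(x,x)).$$
The regret is $\mathrm{Reg}(T)=\sup_x\log (W_T(x)/W_T)$. The adversary fixes the sequence in advance, and expectations are over the algorithm's randomness. Returns need not be bounded.

**Assumption 1 (Regularity).** *Each $c_t$ is $C$-Lipschitz in each argument and takes values in $[0,1-1/\Lambda]$.*

We measure non-convexity by the loss from merging several trades into one. Put $r_0=\mathbf 1$.

**Definition 1 (Pooling Defect).** Consider finitely many accounts with shares $\lambda_k\ge0$ summing to one. Account $k$ held $z_k\in\Delta(n)$ in round $t-1$ and now moves to $y_k\in\Delta(n)$. Let
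$$w_k=\lambda_k\,r_{t-1}^\top z_k\,(1-c_t(y_k,z_k)),\qquad z=\sum_k\lambda_kz_k,\qquad y=\frac{\sum_kw_ky_k}{\sum_kw_k}.$$
The defect $\varepsilon_t$ is the least $\varepsilon\ge0$ such that
$$r_{t-1}^\top z\,(1-c_t(y,z))\ge e^{-\varepsilon}\sum_kw_k$$
for every such collection with $\sum_kw_k>0$. We write $\mathcal E=\sum_t\varepsilon_t$.

Always $\varepsilon_t\le\log\Lambda$. To see when the defect vanishes, it helps to describe trades in dollars.

**Definition 2 (Convex Trading Set).** A convex trading set is a closed convex set $K\subseteq\mathbb R^n_+\times\mathbb R^n_+$ containing $(0,0)$, such that every $(h,h')\in K$ satisfies:

- $\|h'\|\le\|h\|$;
- $(k,k')\in K$ whenever $k\ge h$ and $0\le k'\le h'$.

Here $(h,h')\in K$ means that holdings $h$ can be exchanged for $h'$. The two conditions say that fees are nonnegative and that assets may be discarded. If $K$ is a cone, it induces a cost function $\tilde c_t$ by
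$$r_{t-1}^\top z\,(1-\tilde c_t(y,z))=\max\{w:(r_{t-1}\otimes z,\,wy)\in K\}.$$

For example, suppose that trading an amount $\zeta_i$ of asset $i$ per unit of wealth incurs a fee $\phi_i(\zeta_i)\ge0$, with $\phi_i(0)=0$. The feasible pairs are those for which some $\zeta$ satisfies
$$h'\le h+\zeta,\qquad \sum_i\zeta_i+\|h\|\sum_i\phi_i(\zeta_i/\|h\|)\le0. \tag{1}$$
Trade sizes here are the amounts actually bought and sold, as in the scheduling argument of Brown and Zhang. If marginal fees increase, each $\phi_i$ is convex. Its perspective is then jointly convex and nonincreasing in $\|h\|$, so (1) defines a convex trading cone.

**Lemma 1.** *If $\tilde c_t$ is induced by a convex trading cone and $e^{-\varepsilon}(1-\tilde c_t)\le1-c_t\le1-\tilde c_t$, then $\varepsilon_t\le\varepsilon$.*

*Proof.* Each pair $(\lambda_kr_{t-1}\otimes z_k,\,w_ky_k)$ lies in the cone, and so does their sum. Hence
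$$\sum_kw_k\le r_{t-1}^\top z\,(1-\tilde c_t(y,z))\le e^{\varepsilon}\,r_{t-1}^\top z\,(1-c_t(y,z)).\qquad\square$$

In particular, $\mathcal E=0$ for per-asset fees with increasing marginal cost.

## 3 Regret without Cost Monotonicity

A mixture loses from pooling only when several accounts carry appreciable weight. We therefore draw the initial endowments from a heavy-tailed distribution, so that in most rounds one account owns almost the whole fund. Let
$$M=\lceil4nT(1+C)\Lambda\rceil,\qquad \mathcal G=\{v\in\Delta(n): Mv\text{ has positive integer entries}\}.$$
The wealth of portfolio $v$ just after its trade in round $t$ is
$$\widehat W_t(v)=\prod_{s\le t}r_{s-1}^\top v\,(1-c_s(v,v)).$$

> **Algorithm 1** Perturbed Universal Portfolios (PUP)
>
> **Input:** defect budget $B\ge0$. Set $\eta=\frac12\sqrt{n/(n+B)}$.
>
> For each $v\in\mathcal G$, draw $E_v\sim\mathrm{Exp}(1)$ independently and set $\xi_v=E_v^{-1/\eta}$.
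>
> **For** $t=1,\dots,T$: observe $c_t$, set $Z_t=\sum_v\xi_v\widehat W_t(v)$, and play $x_t=Z_t^{-1}\sum_v\xi_v\widehat W_t(v)\,v$.

**Theorem 1.** *Under Assumption 1, if $\mathcal E\le B$, then* PUP *satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le9\sqrt{n(n+B)}\,\log M.$$
*With restarts, the bound $51\sqrt{n(n+\mathcal E)}\log M$ holds without prior knowledge of $\mathcal E$. The deterministic choice $\xi_v=1$ has regret at most $n\log M+\mathcal E$.*

*Proof Sketch.* The random endowments cost $O(\eta^{-1}n\log M)$ against any fixed account. In each round, one account has all but an $M^{-3}$ share of the fund, except with probability $O(\eta\log M)$. In that case the Lipschitz condition makes the pooling loss negligible, and otherwise the loss is at most $\varepsilon_t$. The choice of $\eta$ balances the two terms. Section 6 gives the full proof. $\square$

## 4 Lower Bounds for Non-Convex Costs

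Both dependences on $\mathcal E$ in Theorem 1 are necessary, even for simple fee schedules.

**Theorem 2.** *Let $T\ge n\ge3$ and $0<B\le T$. There is a finite family of sequences, each satisfying Assumption 1 with $C=\Lambda=3$ and having $\mathcal E\le B$, such that:*

1. *every randomized algorithm has expected regret at least $\sqrt{nB}/200$ on some member;*
2. *every deterministic algorithm has regret at least $B/500$ on some member.*

*All costs are per-asset fees of the form (1), and the average fee per unit traded is nondecreasing in trade size.*

*Proof Sketch.* We group the assets into pairs with nearly identical returns. A small bump in the fee schedule makes an uneven split within a pair cheaper than an even one, and the saving outweighs the benefit of diversifying. The investor must then guess the better asset in each pair, or pay for the bump. Section 7 gives the full proof. $\square$

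For $T\ge n^2$, regret $\Omega(n\log T)$ is already unavoidable without costs. So for constants $C,\Lambda\ge3$ and a defect budget $B\le T$, the minimax regret is $\tilde\Theta(n+\sqrt{nB})$ with randomization and $\Theta(n\log T+B)$ without it. Taking $B=T$ shows that monotone average costs alone do not permit $o(\sqrt T)$ regret.

## 5 Exact Minimax Regret for Convex Costs

We now let the adversary quote any convex trading set $K_t$. It need not be a cone, so market impact may depend on the dollar size of a trade.

We start from $h_1=u_n$, choose $h_t'$ with $(h_t,h_t')\in K_t$, and receive $h_{t+1}=r_t\otimes h_t'$. A comparator $x$ starts from the same holdings and pays the costs of its own trades:
$$g_1(x)=u_n,\qquad w_t(x)=\max\{w:(g_t(x),wx)\in K_t\},\qquad g_{t+1}(x)=w_t(x)\,r_t\otimes x.$$
Wealths are $W_t=\|h_{t+1}\|$ and $W_t(x)=\|g_{t+1}(x)\|$. For cones this is the setting of Section 2, except that the comparator pays for its initial trade. That changes regret by at most $\log\Lambda$.

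**Assumption 2 (Convexity and Liquidity).** *Each $K_t$ is a convex trading set, and $(h,\|h\|e_i/\Lambda)\in K_t$ for all $i$ and all $h$ with $\|h\|\le\sup_xW_{t-1}(x)$.*

For cones, the second condition says that $c_t\le1-1/\Lambda$.

### 5.1 The Value of the Game

Let $\mathcal B=[0,\Lambda]^n\setminus\{0\}$, and for $b\in\mathcal B$ put
$$q_i^b(x)=\frac{b_ix_i}{\max(1,b^\top x)}.$$
For bounded $F:\Delta(n)\to\mathbb R_+$, define
$$U_0(F)=\sup_xF(x),\qquad U_k(F)=\sup_{b\in\mathcal B}\sum_{i=1}^nU_{k-1}(Fq_i^b),\qquad S_T(n,\Lambda)=U_T(1).$$

> **Algorithm 2** Minimax Portfolios with Convex Costs (MP-C)
>
> **For** $t=1,\dots,T$: observe $K_t$ and trade to the holdings
> $$h'_{t,i}=U_{T-t}\big(x\mapsto w_t(x)x_i\big)\big/S_T(n,\Lambda),\qquad i\in[n].$$

**Theorem 3.** *Under Assumption 2, all trades of* MP-C *are feasible and its regret is at most $\log S_T(n,\Lambda)$. No algorithm, even a randomized one, has smaller worst-case expected regret.*

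*Proof Sketch.* A trading set is an intersection of linear budget constraints. The functionals $U_k$ are sublinear, so each constraint obeyed by all comparators is also obeyed by MP-C. Conversely, every choice of the vectors $b$ in the recursion can be realized by a horse race with convex costs. Section 8.1 gives the full proof. $\square$

### 5.2 Evaluating the Value

**Theorem 4.** *For all $T\ge n$ and $\Lambda\ge1$,*
$$\log S_T(n,\Lambda)\le\frac{n-1}2\log\frac Tn+(n-1)\log(5+\log\Lambda)+4n.$$
*For each $n$ and $\Lambda$, and all sufficiently large $T$, this bound is tight up to an additive $O(n)$ with an absolute implied constant.*

*Proof Sketch.* We round the coordinates of a comparator randomly, without downward bias in their logarithms. This leaves only second-order errors, so a grid of spacing $\sqrt{n/T}$ suffices. For the lower bound, the adversary first locates the comparator among about $(\log\Lambda)^{n-1}$ cells and then plays a full cost-free game inside that cell. Section 8.2 gives the full proof. $\square$

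The lower bounds in this section use the whole class in Assumption 2, which includes fees for holding a position. For any subclass containing the zero cost, such as per-asset fees with increasing marginal cost, the minimax regret lies between $\log S_T(n,1)$ and $\log S_T(n,\Lambda)$. It is therefore $\frac{n-1}2\log T+O_{n,\Lambda}(1)$.

## References

A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *COLT*, 1997.

W. Brown and Y. Zhang. Online portfolio selection with adversarial transaction costs. Manuscript.

T. M. Cover. Universal portfolios. *Mathematical Finance*, 1(1), 1991.

L. Devroye, G. Lugosi, and G. Neu. Prediction by random-walk perturbation. *COLT*, 2013.

E. Hazan. *Introduction to Online Convex Optimization*. arXiv:1909.05207, 2019 (revised version, Theorem 14.5).

G. N. Iyengar and T. M. Cover. Growth optimal investment in horse race markets with costs. *IEEE Transactions on Information Theory*, 46(7), 2000.

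V. Jouanne, M. L. Santoni, and M. L. Scullin. Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$. arXiv:2612.38058, 2026.

E. Jouini and H. Kallal. Martingales and arbitrage in securities markets with transaction costs. *Journal of Economic Theory*, 66, 1995.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

F. Kittaneh and Y. Manasrah. Reverse Young and Heinz inequalities for matrices. *Linear and Multilinear Algebra*, 59, 2011.

Z. Liu, I. Attias, and D. M. Roy. Sequential probability assignment with contexts: Minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. arXiv:2410.03849, 2024.

E. Ordentlich and T. M. Cover. The cost of achieving the best portfolio in hindsight. *Mathematics of Operations Research*, 23(4), 1998.

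T. Pennanen and I. Penner. Hedging of claims with physical delivery under convex transaction costs. *SIAM Journal on Financial Mathematics*, 1, 2010.

Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

G. C. Xie, A. Q. Lin, and W. K. Ching. Gated payoff-weighted net profit maximization for online portfolio selection with transaction costs. arXiv:2611.29552, 2026.

## 6 Proofs for Section 3

### 6.1 Concentration on One Account

The following bound does not depend on the number of accounts.

**Lemma 2.** *Let $0<\eta\le\frac12$ and $0<\delta<1$, and fix positive numbers $(w_v)_{v\in\mathcal G}$. With probability at least $1-2\eta(2+\log(1/\delta))$, one term contributes at least a $1-\delta$ fraction of $\sum_v\xi_vw_v$.*

*Proof.* The variables $\tau_v=(\xi_vw_v)^{-\eta}$ are independent exponentials with rates $w_v^\eta$. Let $k$ be the index of the smallest, and let $\tau=\tau_k$, so that $\mathbb E\tau=1/\sum_vw_v^\eta$. Put
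$$R_v=\frac{\xi_vw_v}{\xi_kw_k}=(\tau_v/\tau)^{-1/\eta}.$$
Given $(k,\tau)$, each $\tau_v-\tau$ with $v\ne k$ is exponential with rate $w_v^\eta$, and so has density at most $w_v^\eta$. Therefore
$$\mathbb E\sum_{v\ne k}\min(1,R_v/\delta)\le\mathbb E[\tau]\sum_vw_v^\eta\int_1^\infty\min(1,u^{-1/\eta}/\delta)\,du=\frac{\delta^{-\eta}}{1-\eta}-1.$$

If the conclusion fails, then $\sum_{v\ne k}R_v>\delta$, and the sum on the left is at least 1. Let $y=\eta(2+\log(1/\delta))$. Since $1/(1-\eta)\le e^{2\eta}$, the failure probability is at most $\min(1,e^y-1)\le2y$. $\square$

### 6.2 Proof of Theorem 1

Note that $|\mathcal G|\le M^{n-1}$ and $\log M\ge2+\log\Lambda$. We use repeatedly that $\log(1-c)$ is $\Lambda$-Lipschitz on $[0,1-1/\Lambda]$.

**Discretization.** Let $x^*$ be the best portfolio. The integers $\lfloor(M-n)x_i^*\rfloor+1$ sum to at most $M$. Hence some $v^*\in\mathcal G$ satisfies $v^*\ge(1-n/M)x^*$, which implies $\|v^*-x^*\|\le2n/M$. In each round, $v^*$ loses at most $2n/M$ in log-return and $4C\Lambda n/M$ in log-cost relative to $x^*$. Thus $\log W_T(v^*)\ge\log W_T(x^*)-1$.

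**Pooling losses.** For $t\ge2$, let
$$D_t=\log\frac{Z_t/Z_{t-1}}{r_{t-1}^\top x_{t-1}\,(1-c_t(x_t,x_{t-1}))}.$$
Apply Definition 1 with shares $\lambda_v=\xi_v\widehat W_{t-1}(v)/Z_{t-1}$ and with $y_v=z_v=v$. The pooled portfolios are $z=x_{t-1}$ and $y=x_t$, so $D_t\le\varepsilon_t$.

Our first trade retains at least $1/\Lambda$. Also $Z_1\le\sum_v\xi_v$ and $Z_T\,r_T^\top x_T=\sum_v\xi_vW_T(v)\ge\xi_{v^*}W_T(v^*)$. Telescoping gives
$$\mathrm{Reg}(T)\le1+\log\Lambda+\log\frac{\sum_v\xi_v}{\xi_{v^*}}+\sum_{t=2}^TD_t. \tag{2}$$
For $\xi_v=1$, this proves the deterministic claim.

**Cost of the endowments.** We have $\sum_v\xi_v\le(\sum_vE_v^{-1/2})^{2/\eta}$ and $\mathbb E[E_v^{-1/2}]=\sqrt\pi$. The index $v^*$ is not random, so $\mathbb E\log\xi_{v^*}=-\eta^{-1}\mathbb E\log E_{v^*}\ge0$. By Jensen's inequality,
$$\mathbb E\log\frac{\sum_v\xi_v}{\xi_{v^*}}\le\frac2\eta\log(\sqrt\pi\,|\mathcal G|)\le\frac{2n}\eta\log M.$$

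**Concentrated rounds.** Let $\delta=M^{-3}$, and suppose that $\lambda_k\ge1-\delta$ for some $k\in\mathcal G$. The shares after the returns are $\mu_v=\lambda_v\,r_{t-1}^\top v/r_{t-1}^\top x_{t-1}$, and
$$D_t=\log\frac{1-\sum_v\mu_vc_t(v,v)}{1-c_t(x_t,x_{t-1})}.$$
Every coordinate of $x_{t-1}$ is at least $1/M$, so $\mu_v\le M\lambda_v$. The share of $v$ in $x_t$ is at most $\Lambda\mu_v$. Consequently,
$$\Big|\sum_v\mu_vc_t(v,v)-c_t(k,k)\Big|\le M\delta,\qquad\|x_{t-1}-k\|\le2\delta,\qquad\|x_t-k\|\le2\Lambda M\delta.$$
It follows that $D_t\le\Lambda(M\delta+4C\Lambda M\delta)\le M^3\delta/T=1/T$.

The numbers $\widehat W_{t-1}(v)$ are positive and do not depend on $\xi$. By Lemma 2, such a $k$ exists except with probability at most $2\eta(2+3\log M)\le8\eta\log M$. Hence
$$\mathbb ED_t\le1/T+8\eta\,\varepsilon_t\log M.$$
Substituting into (2),
$$\mathbb E[\mathrm{Reg}(T)]\le2+\log\Lambda+\Big(\frac{2n}\eta+8\eta B\Big)\log M\le9\sqrt{n(n+B)}\log M.$$

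**Unknown defect.** The argument used neither $\varepsilon_1$ nor the value of $x_0$. Run fresh copies of PUP in phases $j=0,1,\dots$, with budgets $4^jn$ and the same $M$. Begin a new phase at round $t$ if including $\varepsilon_t$ would make the current phase's defect, excluding its first round, exceed its budget. This rule can be followed because $c_t$ and $r_{t-1}$ determine $\varepsilon_t$, and the phases are not random.

If the last phase is $J\ge1$, then $\mathcal E>4^{J-1}n$. So in all cases $2^J\le2\sqrt{(n+\mathcal E)/n}$. The phase regrets sum in expectation to at most
$$9\sqrt2\,n\,2^{J+1}\log M\le51\sqrt{n(n+\mathcal E)}\log M.\qquad\square$$

## 7 Proofs for Section 4

### 7.1 The Fee Schedule

Let $\kappa=B/(3T)\le1/3$, let $\gamma=\sqrt\kappa/2$, and let $d(z)=\mathrm{dist}(z,\{1,3\})$. For $z\ge0$, define the purchase prices
$$\psi_0(z)=2z-1+\mathrm{dist}(z,[1,3]),\qquad\psi(z)=\psi_0(z)+\kappa\,d(z)\,\mathbf 1\{1\le z\le3\}.$$
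Both vanish at zero, and $\psi_0$ is convex. The function $\psi$ has slopes $1,\ 2+\kappa,\ 2-\kappa,\ 3$, with breakpoints at $1,2,3$. At these points $\psi(z)/z$ equals $1$, $(3+\kappa)/2$ and $5/3$. Each value is at most the next slope, so $\psi(z)/z$ is nondecreasing.

For purchases $\alpha,\beta\ge0$ with $s=\alpha+\beta>0$, put
$$\rho=\frac{\beta-\alpha}s,\qquad H(s)=2(s-4)-8\log\frac s4\ge0,\qquad P=H(s)+\kappa(d(\alpha)+d(\beta)).$$
Since $\psi(z)\ge2z-1+\kappa d(z)$, we have
$$8\log s-\psi(\alpha)-\psi(\beta)\le8\log4-6-P. \tag{3}$$
At $(1,3)$ and $(3,1)$, equality holds with $P=0$ and $\rho^2=1/4$.

**Lemma 3.** *The function*
$$F(\alpha,\beta)=8\log s+4\log(1-\gamma^2\rho^2)-\psi(\alpha)-\psi(\beta)$$
*is maximized at $(1,3)$ and $(3,1)$. Moreover, for all $\alpha,\beta$,*
$$8\log\big(s(1-\gamma|\rho|)\big)-\psi(\alpha)-\psi(\beta)\le F(1,3)-\kappa/3.$$

*Proof.* Assume $\alpha\le\beta$. We first show that
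$$\tfrac14-\rho^2\le\frac{3P}{4\kappa}\qquad\text{and}\qquad P+8\gamma|\rho|\ge\frac{3\kappa}5. \tag{4}$$
Both hold whenever $P\ge3\kappa/5$. There are three cases.

- If $|s-4|>1$, then $P\ge\min(H(3),H(5))>1/5\ge3\kappa/5$.
- If $|s-4|\le1$ and $\beta-\alpha\le1$, then $|\alpha-2|+|\beta-2|\le1$. Since $d(z)\ge1-|z-2|$, we get $P\ge\kappa$.
- If $|s-4|\le1<\beta-\alpha$, then $\alpha<2<\beta$, so $3\alpha-\beta=3(\alpha-1)-(\beta-3)\le3(d(\alpha)+d(\beta))$. Using $0<3\beta-\alpha\le3s$ and $s\ge3$,
$$\tfrac14-\rho^2=\frac{(3\alpha-\beta)(3\beta-\alpha)}{4s^2}\le\tfrac34(d(\alpha)+d(\beta)).$$
Also $\rho\ge1/5$, so $8\gamma\rho\ge\frac45\sqrt\kappa\ge\kappa$.

This proves (4). By (3), (4) and $\gamma^2=\kappa/4\le1/12$,
$$F(\alpha,\beta)-F(1,3)\le-P+\frac{4\gamma^2(\frac14-\rho^2)}{1-\gamma^2/4}\le-P+\frac{36}{47}P\le0.$$
For the second claim, (3) and (4) bound the left side by $8\log4-6-3\kappa/5$, while $F(1,3)\ge8\log4-6-12\kappa/47$. The difference exceeds $\kappa/3$. $\square$

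### 7.2 Proof of Theorem 2

**The market.** Call one asset cash, and form $m=\lfloor(n-1)/2\rfloor\ge n/4$ pairs from the rest. A leftover asset has no fees and always returns zero. A round is *costly* if only cash paid in the previous round. All other rounds, including the first, are *free*.

- In a free round there are no fees. With probability $2/3$, cash returns 1. Otherwise every paired asset returns 1.
- In a costly round, each paired asset has purchase fee $\phi(\zeta)=\psi(14m\zeta)/(14m)-\zeta$, and there are no other fees. With probability $1/2$, cash returns 1. Otherwise a uniform pair $j$ and a uniform sign $\chi$ are drawn, and that pair returns $(1-\chi\gamma,\,1+\chi\gamma)$.

All unspecified returns are zero.

Every investor begins a costly round entirely in cash. Measuring wealth so that it equals $14m$, the new cash holding $h_0$ and the purchases $(\alpha_j,\beta_j)$ must satisfy
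$$h_0+\sum_j(\psi(\alpha_j)+\psi(\beta_j))\le14m. \tag{5}$$

**Regularity and defect.** In a costly round, $c_t$ depends only on $x_t$. The retained fraction $w$ solves $w+\sum_{i\text{ paired}}\phi(wx_{t,i})=1$. The left side has slope in $[1,3]$ as a function of $w$, and is 3-Lipschitz in $x_t$ for $w\le1$. So Assumption 1 holds with $C=\Lambda=3$.

Next, $\psi_0\le\psi\le(1+\kappa)\psi_0$, and convexity of $\psi_0$ gives $\psi(z/(1+\kappa))\le\psi_0(z)$. Lemma 1, applied to the cone defined by $\psi_0$, yields $\varepsilon_t\le\kappa$. Free rounds have defect zero, so $\mathcal E\le B$.

**Optimal comparators.** For $\sigma\in\{\pm1\}^m$, let $x^\sigma$ be proportional to $8m$ in cash and $(2-\sigma_j,\,2+\sigma_j)$ in pair $j$. These holdings meet (5) with equality. The cash weight of $x^\sigma$ is $2/3$, so it maximizes expected log-growth in a free round.

In a costly round, averaging over the sign and adding the slack in (5) bounds any investor's conditional expected log-growth by
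$$\frac1{16m}\Big[8m\log h_0-h_0+\sum_jF(\alpha_j,\beta_j)+14m\Big]-\log(14m). \tag{6}$$
By Lemma 3, each $x^\sigma$ maximizes (6), and its expected log-growth equals this bound. Let $\bar L$ be the average of $\log W_T(x^\sigma)$ over $\sigma$. Then every algorithm has $\mathbb E\log W_T\le\mathbb E\bar L$, where expectations now include the market.

**Randomized algorithms.** Let $Y_j$ be the sum of the signs drawn for pair $j$. When this pair is drawn, $x^\sigma$ receives $4(1+\chi\sigma_j\gamma/2)$. Therefore
$$\max_\sigma\log W_T(x^\sigma)=\bar L+\operatorname{artanh}(\gamma/2)\sum_j|Y_j|.$$

Each round after the first is costly with probability at least $1/2$, so at least $T/3$ rounds are costly in expectation. The number $N$ of signs drawn thus has $\mathbb EN\ge T/6$. Given $N$, and with $\mu=N/m$, the variable $Y_j$ has second moment $\mu$ and fourth moment at most $\mu+3\mu^2$. Hölder's inequality gives
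$$\mathbb E\big[|Y_j|\bigm|N\big]\ge\frac\mu{\sqrt{1+3\mu}}\ge\frac N{2\sqrt{mT}}.$$
Hence
$$\mathbb E[\mathrm{Reg}(T)]\ge\frac\gamma2\cdot\frac{\sqrt{mT}}{12}=\frac{\sqrt{mB/3}}{48}\ge\frac{\sqrt{nB}}{200}.$$
The market is independent of the algorithm, so some fixed sequence attains this bound.

**Deterministic algorithms.** Now choose each sign to minimize the algorithm's payoff, which becomes $s(1-\gamma|\rho|)$. The signs do not affect $\bar L$. By the second part of Lemma 3, the bound (6) for the algorithm holds with every $F(\alpha_j,\beta_j)$ replaced by $F(1,3)-\kappa/3$.

The algorithm thus falls behind $\bar L$ by at least $\kappa/48$ in expectation in each costly round. Its expected regret is at least $\kappa T/144\ge B/500$. Since the algorithm is deterministic, a realization attaining this value can be fixed in advance. $\square$

## 8 Proofs for Section 5

Write $S_T=S_T(n,\Lambda)$. By induction, each $U_k$ is finite, monotone, positively homogeneous and subadditive. Choosing $b=\mathbf 1$ gives $U_k(F)\ge U_{k-1}(F)$, so $U_k(1)\le S_T$ for $k\le T$.

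A *tree* assigns a vector $b_t\in\mathcal B$ to each history $(\omega_1,\dots,\omega_{t-1})\in[n]^{t-1}$. The suprema in different branches of the recursion are independent, so
$$S_T=\sup_{\text{trees}}\ \sum_{\omega\in[n]^T}\sup_xQ_x(\omega),\qquad Q_x(\omega)=\prod_{t=1}^Tq^{b_t}_{\omega_t}(x). \tag{7}$$

### 8.1 Proof of Theorem 3

**Budget constraints.** Call a triple $(a,b,s)\ge0$ with $\max_ib_i=\Lambda$ *valid* if $b^\top h'\le a^\top h+s$ throughout $K_t$. We claim that a nonnegative pair satisfying all valid inequalities lies in $K_t$.

The set $\{(h,v)\in\mathbb R_+^n\times\mathbb R^n:(h,v^+)\in K_t\}$ is closed and convex by Definition 2. Any nonnegative pair outside $K_t$ is therefore strictly separated from it by an inequality $b^\top v\le a^\top h+s$. The set is stable under increasing $h$ and decreasing $v$, so $a,b\ge0$. It contains the origin, so $s\ge0$. The violation forces $b\ne0$, and rescaling gives a valid triple.

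Fix a valid triple and a comparator $x$. Applying the triple to the comparator's trade gives $w_t(x)\,b^\top x\le a^\top g_t(x)+s$. Applying it to $(g_t(x),\|g_t(x)\|e_i/\Lambda)$, where $b_i=\Lambda$, gives $w_t(x)\le\|g_t(x)\|\le a^\top g_t(x)+s$. Hence
$$F(x):=w_t(x)\max(1,b^\top x)\le a^\top g_t(x)+s. \tag{8}$$

**Upper bound.** We show by induction that $h_{t,i}=U_{T-t+1}(g_{t,i})/S_T$. This holds at $t=1$ because $g_{1,i}=1/n$. If it holds at $t$, then for every valid triple, (8) gives
$$\begin{aligned}
S_T\,b^\top h_t'&=\sum_iU_{T-t}(Fq_i^b)\le U_{T-t+1}(F)\\
&\le\sum_ia_iU_{T-t+1}(g_{t,i})+s\,U_{T-t+1}(1)\le S_T(a^\top h_t+s).
\end{aligned}$$
So the trade is feasible. By homogeneity, $r_{t,i}h'_{t,i}=U_{T-t}(g_{t+1,i})/S_T$, which completes the induction. Finally,
$$S_TW_T=\sum_i\sup_xg_{T+1,i}(x)\ge\sup_xW_T(x).$$

**Lower bound.** Fix a tree whose sum $\Sigma$ in (7) is positive. Along the path $\omega$, use
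$$K_t=\{(h,h'):\|h'\|\le\|h\|,\ b_t^\top h'\le\|h\|\},\qquad r_t=b_{t,\omega_t}e_{\omega_t}.$$
Assumption 2 holds, and $W_T(x)=Q_x(\omega)$.

For any investor, the payoffs of the $n$ possible outcomes of a round sum to at most the current wealth. Thus $\sum_\omega\mathbb EW_T(\omega)\le1$. Some path with $\sup_xQ_x(\omega)>0$ therefore has $\mathbb EW_T(\omega)\le\sup_xQ_x(\omega)/\Sigma$. All return vectors on this path are nonzero, and by Jensen's inequality its expected regret is at least $\log\Sigma$. Taking the supremum over trees completes the proof. $\square$

### 8.2 Proof of Theorem 4

Let $L=\log\Lambda$, $\tau=\sqrt{n/T}\le1$ and $\nu=(n\Lambda)^{-1/2}$. Define
$$\sigma_0=0,\qquad\sigma_{k+1}=\sigma_k+\tau\max(\sigma_k,\nu),\qquad\Gamma=\{\sigma_k^2:k\ge1\}.$$

**Rounding a number.** We claim that every $z\ge0$ has a random rounding $V\in\Gamma$ with
$$\mathbb E\log V\ge\log z,\qquad\mathbb EV\le z+\tau^2(z+\nu^2),\qquad V\le4(z+\nu^2). \tag{9}$$
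Let $\sigma_k^2\le z<\sigma_{k+1}^2$. If $k=0$, take $V=\sigma_1^2=\tau^2\nu^2$. Otherwise put $A=\sigma_k^2$ and $A'=\sigma_{k+1}^2$, and write $z=A^p(A')^{1-p}$. Take $V=A$ with probability $p$ and $V=A'$ otherwise.

The first inequality is immediate, and the third follows from $\sigma_{k+1}\le2\max(\sigma_k,\nu)$. The second is a reverse Young inequality (compare Kittaneh and Manasrah [2011]). The function $f(p)=pA+(1-p)A'-A^p(A')^{1-p}$ is nonnegative and concave on $[0,1]$, so
$$\mathbb EV-z=f(p)\le2f(\tfrac12)=(\sigma_{k+1}-\sigma_k)^2\le\tau^2(z+\nu^2).$$

**Rounding a portfolio.** Let $x_j$ be a largest coordinate of $x$, and set $\alpha=\lceil nx_j\rceil/(nx_j)\in[1,2]$. Put $v_j=\alpha x_j$, and for $i\ne j$ let $v_i$ be the rounding of $\alpha x_i$. Then $v$ lies in the finite set $\mathcal V$ of vectors having one coordinate in $\{1/n,2/n,\dots,1\}$, with the other coordinates in $\Gamma$ and summing to at most 12.

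By (9), $\mathbb E\log v_i\ge\log(\alpha x_i)$. For every $b\in\mathcal B$,
$$\mathbb E\,b^\top v\le(1+\tau^2)\alpha\,b^\top x+\tau^2\le\alpha(1+2\tau^2)\max(1,b^\top x).$$
Whenever $q_i^b(x)>0$, Jensen's inequality now gives
$$\mathbb E\log\frac{b_iv_i}{b^\top v}\ge\log q_i^b(x)-2\tau^2.$$

Fix a tree. For each $v\in\mathcal V$, the products $P_v(\omega)=\prod_tb_{t,\omega_t}v_{\omega_t}/b_t^\top v$ form a probability distribution on paths. Summing the last inequality over $t$ shows that $Q_x(\omega)\le e^{2n}\max_{v\in\mathcal V}P_v(\omega)$. By (7), $S_T\le e^{2n}|\mathcal V|$.

**Counting.** At most $1/\tau$ elements of $\Gamma$ lie below $\nu^2$. The later ones grow by factors of $(1+\tau)^2\ge e^\tau$. Therefore
$$\sum_{z\in\Gamma}e^{-nz/12}\le\frac1\tau+1+\frac1\tau\int_0^\infty\exp\Big(-\frac{e^u}{12\Lambda}\Big)du\le\frac{2+\log(12\Lambda)+e^{-1}}\tau\le\frac{5+L}\tau.$$
The indicator of $\sum_{i\ne j}v_i\le12$ is at most $e^n\prod_{i\ne j}e^{-nv_i/12}$. Hence
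$$|\mathcal V|\le n^2e^n\Big(\frac{5+L}\tau\Big)^{n-1}.$$
The upper bound follows because $2\log n\le n$.

**Lower bound.** For $\theta\in\mathbb R^{n-1}$, let $x(\theta)\in\Delta(n)$ be proportional to $(e^{\theta_1},\dots,e^{\theta_{n-1}},1)$. Let $\ell=\max(1,\lfloor L\rfloor)\ge(5+L)/7$. For $k\in\{0,\dots,\ell-1\}^{n-1}$, let $A_k=k+[0,\frac12]^{n-1}$.

If $L\ge1$, put $b^k_i=\sqrt e/(nx_i(k))$. This is at most $\Lambda$ because $x_i(k)\ge e^{1-L}/n$. For $\theta\in A_k$ we have $x(\theta)\ge e^{-1/2}x(k)$, so $(b^k)^\top x(\theta)\ge1$, and hence
$$q^{b^k}(x(\theta))=x(\theta-k).$$
If $L<1$, there is only the cell $A_0$, and the same identity holds with $b^0=\mathbf 1$.

Consider the tree that uses $b=\mathbf 1$ for the first $\lfloor\sqrt T\rfloor$ rounds. It then selects the $k$ for which $x(A_k)$ is nearest to the empirical distribution of outcomes, and uses $b^k$ for the remaining $T'$ rounds. The sets $x(A_k)$ are disjoint and compact. By Chebyshev's inequality, if the initial outcomes are drawn independently from a point of $x(A_k)$, then $k$ is selected with probability $1-o(1)$, uniformly over that point.

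Take the paths that select $k$ and whose last $T'$ outcomes have empirical distribution $p=x(\vartheta)$, where $\vartheta\in A_0$. Using the comparator $x(k+\vartheta)$, their contribution to (7) is at least
$$(1-o(1))\binom{T'}{T'p}\prod_ip_i^{T'p_i}=(1-o(1))\,(2\pi T)^{-(n-1)/2}\prod_ip_i^{-1/2},$$
by Stirling's formula, uniformly in $p$.

We now sum over $k$ and over the empirical distributions $p$. The sum over $p$ is a Riemann sum, and $dp_1\cdots dp_{n-1}=\prod_{i=1}^np_i\,d\vartheta$. Since $x_i(\vartheta)\ge1/(\sqrt e\,n)$ on $A_0$,
$$\begin{aligned}
S_T&\ge(1-o(1))\,\ell^{\,n-1}\Big(\frac T{2\pi}\Big)^{\frac{n-1}2}\int_{A_0}\prod_ix_i(\vartheta)^{1/2}\,d\vartheta\\
&\ge(1-o(1))\Big(\frac{5+L}{14}\Big)^{n-1}\Big(\frac T{2\pi}\Big)^{\frac{n-1}2}(\sqrt e\,n)^{-n/2}.
\end{aligned}$$
Taking logarithms gives $\log S_T\ge\frac{n-1}2\log\frac Tn+(n-1)\log(5+L)-O(n)$ for all sufficiently large $T$. $\square$
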